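# Rulebooks Are the Only Linear Preferences with a Consistent, Risk-Averse, Vector-Valued Risk Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-aware rulebook specifies a control objective through rules, priorities, and one risk measure per rule. We ask whether this structure is necessary and when it respects its own priorities. We consider all linear preferences, meaning partial orders on $\mathbb R^m$ that are invariant under translation and positive scaling. A translation-invariant map sends random outcomes on a finite scenario set to finitely many risk values, which are again compared by a linear preference. The map is consistent if it preserves scenario-by-scenario dominance, and risk-averse if every fair bet costs a positive fraction of its stake. We prove that a consistent risk-averse map exists if and only if the preference is induced by a finite rulebook of linear rules. If the map is a certainty equivalent, the preference must be the unanimous verdict of a set of rankings of exactly $m$ rules, and each rule has its own scalar risk measure. Two further tail conditions characterize partially ordered priorities and forests. We also determine which coherent risk measures, each at least the mean, can be combined under given priorities into a consistent subadditive certainty equivalent, and we construct it. All results concern risk values before thresholds are applied.

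## I. Introduction

A safety-critical controller is judged on several criteria, and its performance on each is uncertain. Its designer must decide both how to compare outcomes and how to summarize their uncertainty. Rulebooks settle the first question by listing rules and assigning priorities to them [1], [2]. Risk-aware rulebooks settle the second by applying a separate risk measure, such as Conditional Value at Risk (CVaR), to each rule [3]. Wongpiromsarn [4] recently gave an anytime algorithm for the resulting control problem.

Two questions about this formulation come before any algorithm. The first is whether it is necessary. Outcomes could also be compared through uncertain weights, a matrix order, or a mixture of trade-offs and priorities, and expectation is compatible with all of these. The second is whether it is sound. Suppose one merging policy produces a strictly better trajectory than another, according to the rulebook, for every behavior of the surrounding drivers. Applying CVaR rule by rule can still strictly prefer the second policy (Example 1).

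Scalar risk measures have a well-developed axiomatic theory [5], [6]. For outcomes ordered by a general cone, the usual approach is set-valued [7]. Ararat and Feinstein [8] showed that, for the componentwise order, convex lower semicontinuous vector-valued risk measures act on each coordinate separately. A related obstruction to aggregating uncertainty-averse preferences appears in [9]. These results restrict the risk measures once the order is fixed.

Priority structures have in turn been derived from assumptions on the order itself. Totally ordered vector spaces are lexicographic [10], and finite-dimensional vector lattices have priorities that form a forest [11], [12]. Spaces with Riesz interpolation are classified in [13]. Reference [14] derives priority graphs from Arrow-type axioms, taking the criteria and the ordinal nature of the comparison as given.

This paper derives the rules, the priorities, and the rule-specific risk measures from risk aversion. We do not assume that the order is total, closed, or a lattice, or that the risk map is convex or continuous. The proof adapts a classical property of extreme positive functionals [15], the difference method for ridge functions [16], and the principle that three pairwise complementary congruences force an algebra to be affine [17].

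We make four contributions, all for linear preferences and finite scenario sets. First, a consistent risk-averse map with finitely many values exists exactly for finite rulebooks of linear rules (Theorem 1). Second, we classify the preferences that admit a consistent risk-averse certainty equivalent (Theorem 2). In suitable coordinates they use only the signs of differences, so no exchange rate between rules survives. Third, we give a necessary and sufficient condition for realizing prescribed coherent risk measures consistently and subadditively, with an explicit construction (Theorem 3). Fourth, we show that insensitivity to a favorable event, which is typical of tail risk, singles out precisely the partially ordered rulebooks of [1] (Theorem 4). Section V applies these results to control.

## II. Preliminaries

Let $V=\mathbb R^m$, $m\ge1$, be the space of outcomes. As in [4], $x\lesssim y$ means that $x$ is at least as good as $y$.

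**Definition 1.** A *linear preference* is given by a convex cone $K\subseteq V$ with $K\cap(-K)=\{0\}$, through
$$x\lesssim y\iff y-x\in K.$$

The cone need not be closed. Preferences with indifference, such as weighted sums, are covered by passing to the quotient by $K\cap(-K)$.

**Definition 2.** Let $\succ$ be a strict partial order on $\{1,\dots,n\}$, where $j\succ i$ means that $j$ has higher priority. The *rulebook cone* $K_\succ$ consists of all $v\in\mathbb R^n$ such that, whenever $v_i<0$, some $j\succ i$ has $v_j>0$. A linear preference is *induced by a rulebook with $n$ linear rules* if there are such an order and linear functionals $r_1,\dots,r_n$ on $V$, possibly repeated, with
$$v\in K\iff (r_1(v),\dots,r_n(v))\in K_\succ .$$

This is the order of [1], [4], which depends only on the strict part of the priority relation. We allow signed rule values because everything below is translation invariant.

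Equivalently, $v\in K_\succ$ if $v$ is positive at every maximal element of its support. A *ranking* $\sigma$ is a total priority order, and $K_\sigma$ is its lexicographic cone. An element of a set is maximal exactly when it is the first element of that set in some ranking extending $\succ$. Hence
$$K_\succ=\bigcap_{\sigma\text{ extends }\succ}K_\sigma. \tag{1}$$
A *parent* of $i$ is a rule $a\succ i$ with no rule strictly between them. The priorities form a *forest* if every rule has at most one parent.

Let $\Omega$ be a finite set of at least two scenarios, each of positive probability. A *fair bet* is a nonzero $\xi\in\mathbb R^\Omega$ with $\mathbb E\xi=0$. A *risk measure* is a monotone map $\rho:\mathbb R^\Omega\to\mathbb R$ with $\rho(0)=0$ and $\rho(\xi+t)=\rho(\xi)+t$ for constants $t$. We use three properties.

- It is *averse* if it is positive on fair bets. This implies $\rho\ge\mathbb E$.
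- It is *strictly monotone* if $\xi\le\xi'$ and $\xi\ne\xi'$ imply $\rho(\xi)<\rho(\xi')$.
- It is *coherent* [5] if, for a nonempty compact convex set $Z$ of probability vectors,
$$\rho(\xi)=\max_{z\in Z}\langle z,\xi\rangle. \tag{2}$$

In (2), $\rho\ge\mathbb E$ holds exactly when $\Pr\in Z$. CVaR with tail probability $\beta\in(0,1]$ corresponds to the probability vectors with $z\le \Pr/\beta$.

## III. Problem Formulation

A policy produces a random outcome $X\in V^\Omega$. We write $X\lesssim Y$ if $X(\omega)\lesssim Y(\omega)$ for every $\omega$.

**Definition 3.** Let $V'\supseteq V$ be a finite-dimensional space with a linear preference $K'$ such that $K'\cap V=K$. A *risk map* is a function $Q:V^\Omega\to V'$ with $Q(0)=0$ and
$$Q(X+v)=Q(X)+v\qquad\text{for all }v\in V.$$
It is a *certainty equivalent* if $V'=V$.

**Definition 4.** A risk map is *consistent* if $X\lesssim Y$ implies $Q(X)\lesssim Q(Y)$. It is *risk-averse* if, for every $v\in V$ and every fair bet $\xi$, there is $\delta>0$ with $\delta v\lesssim Q(\xi v)$.

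For $V'=V=\mathbb R$ with the usual order, these properties define an averse risk measure. In general, the set $\{t: tv\lesssim Q(\xi v)\}$ is an interval. Applying Definition 4 also to $(-v,-\xi)$ therefore gives
$$Q(\xi v)\pm\delta v\in K'\qquad\text{for all sufficiently small }\delta>0. \tag{3}$$

When the coordinates of $V$ are rule values, we write $b_i$ for the $i$th basis vector and $X_i,Q_i$ for coordinates. The formulation in [3], [4] uses the *rule-wise* certainty equivalent
$$R(X)=(\rho_1(X_1),\dots,\rho_m(X_m)).$$

**Example 1.** Take $1\succ2$, two equally likely scenarios, and CVaR with $\beta\le1/2$ for both rules. Both risk measures then equal the maximum.

| | Scenario 1 | Scenario 2 | $R$ |
|---|---|---|---|
| $X$ | $(2,0)$ | $(0,2)$ | $(2,2)$ |
| $Y$ | $(2,1)$ | $(1,0)$ | $(2,1)$ |

The outcome $X$ is strictly better in each scenario, but $R$ strictly prefers $Y$.

The reversal uses a tie in the first risk value. Such ties cannot be dismissed, since they are the only cases in which the second rule matters. We therefore also consider a weaker link between a certainty equivalent and the measures $\rho_i$.

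**Definition 5.** A certainty equivalent $Q$ *realizes* $(\rho_1,\dots,\rho_m)$ under $\succ$ if $Q_i(X)=\rho_i(X_i)$ whenever $X_j$ is constant for every $j\succ i$.

**Problem 1.** Determine which linear preferences admit a consistent risk-averse risk map, and which risk measures can be realized consistently under given priorities.

We first record a simple sufficient condition.

**Proposition 1.** *Let $K=\bigcap_{\sigma\in\Sigma}K_\sigma$ for a nonempty set $\Sigma$ of rankings. If every $\rho_i$ is strictly monotone, then $R$ is consistent. If every $\rho_i$ is averse, then $R$ is risk-averse. Both conditions hold for $\rho_i=\frac12\mathbb E+\frac12\max$.*

*Proof.* Let $X\lesssim Y$ with $X\ne Y$, and fix $\sigma\in\Sigma$. Let $i$ be the first rule of $\sigma$ for which the random variables $X_i$ and $Y_i$ differ. Then $X_i\le Y_i$ in every scenario, so $R_i(X)<R_i(Y)$. All earlier coordinates agree, so $R(Y)-R(X)\in K_\sigma$.

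For the second claim, $R_i(\xi v)$ is positive if $v_i\neq0$ and zero otherwise. Thus $R(\xi v)-\delta v$ is componentwise nonnegative for small $\delta$, and it lies in $K$. ∎

**Remark 1.** Reference [4] compares the excess risks $[R_i-\gamma_i]_+$. A positive threshold on a higher-priority rule deliberately changes the order even on sure outcomes, so we study risk before thresholds. The two comparisons agree when all risks involved are at least their thresholds. In particular, adding a constant vector makes Example 1 valid for any thresholds.

**Remark 2.** The cost of a bet must be comparable to its stake. Take any linear preference and append a coordinate $X_0$ that only breaks exact ties. The map
$$(X,X_0)\mapsto\bigl(\mathbb EX,\ \max X_0+\mathbb E\|X-\mathbb EX\|\bigr)$$
is consistent and makes every fair bet with a nonzero stake strictly worse than zero. It is nevertheless risk neutral in all the original criteria. Definition 4 excludes this.

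## IV. Characterization and Construction of Consistent Risk Maps

### A. Faces and Extreme Weights

A *face* of $K$ is a convex subcone $F\ni0$ such that $u,v\in K$ and $u+v\in F$ imply $u,v\in F$. The cone $K$ is itself a face.

Let $I$ be the span of a face $F$. A *weight* of $F$ is a linear functional on $I$ that is nonnegative on $F$. A nonzero weight $f$ is *extreme* if every way of writing it as a sum of weights uses only multiples of $f$. Its kernel $\ker f$ is a hyperplane of $I$.

**Lemma 1.** *Let $F\ne\{0\}$ be a face with span $I$.*

1. *$K\cap I=F$.*
2. *Extreme weights exist, and for each $v\in I\setminus F$ one of them satisfies $f(v)\le0$.*
3. *For every weight $f$, the set $F\cap\ker f$ is a face of $K$.*

*Proof.* If $v\in K$ equals $a-a'$ with $a,a'\in F$, then $v+a'\in F$, so $v\in F$. This proves part 1.

For $v\in I\setminus F$, separation gives a nonzero weight $g$ with $g(v)\le0$. The weights form a closed convex cone, which contains no line because $F$ spans $I$. Hence $g$ is a finite sum of extreme weights, one of which is nonpositive at $v$. Such a $v$ exists because $F\cap(-F)=\{0\}$.

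For part 3, suppose $u,v\in K$ and $u+v\in F\cap\ker f$. Then $u,v\in F$, and the nonnegative numbers $f(u),f(v)$ sum to zero. ∎

The next lemma shows that the risk measured by an extreme weight is unaffected by changes that this weight cannot see.

**Lemma 2.** *Let $Q$ be a consistent risk map and $f$ an extreme weight of a face $F$. Suppose $X-Y$ takes values in $\ker f$. For every $\varepsilon>0$, there is $u\in F$ with $f(u)\le\varepsilon$ and*
$$-u\lesssim Q(X)-Q(Y)\lesssim u.$$

*Proof.* Let $I$ be the span of $F$, and let $z=(z_1,\dots,z_k)$ list the values of $X-Y$ and of $Y-X$. For $y\in I^k$, define
$$p(y)=\inf\{f(u):u\in I,\ y_j\lesssim u\text{ for all }j\}.$$
Common upper bounds exist because $I=F-F$, and each satisfies $f(u)\ge f(y_1)$. Thus $p$ is finite, and it is sublinear. By the Hahn–Banach theorem, there is a linear functional $\ell(y)=\sum_j\ell_j(y_j)$ with $\ell\le p$ and $\ell(z)=p(z)$.

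If all $y_j\in-F$, then $p(y)\le0$, so every $\ell_j$ is a weight. Also $p(v,\dots,v)=f(v)$ for all $v\in I$, so $\sum_j\ell_j=f$. Extremality makes each $\ell_j$ a multiple of $f$. Therefore $p(z)=\ell(z)=0$.

Choose $u\in I$ with $f(u)\le\varepsilon$ and $z_j\lesssim u$ for all $j$. Since $z$ contains opposite vectors, $u\in K\cap I=F$. Finally, $Y-u\lesssim X\lesssim Y+u$, and applying $Q$ proves the claim. ∎

### B. Finitely Many Risk Values

**Theorem 1.** *A linear preference admits a consistent risk-averse risk map if and only if it is induced by a rulebook with finitely many linear rules. If such a map takes values in $V'$, then every face of $K$ has at most $\dim V'$ extreme weights, up to scaling.*

*Proof.* Suppose that $n$ linear rules induce the preference. The map $v\mapsto(r_i(v))_i$ is injective because $K\cap(-K)=\{0\}$. We may therefore take $V'=\mathbb R^n$ and $K'=K_\succ$. Equation (1) and Proposition 1 supply the risk map.

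Conversely, let $Q$ be consistent and risk-averse. Fix a fair bet $\xi$ and a face $F\neq\{0\}$ with span $I$. The set
$$I'=\{w\in V':-u\lesssim w\lesssim u\text{ for some }u\in F\}$$
is a subspace containing $I$. By consistency, it contains $Q(\xi v)$ for every $v\in I$.

Let $f$ be an extreme weight. The function $w\mapsto\inf\{f(u):u\in I,\ w\lesssim u\}$ is finite and sublinear on $I'$, and it equals $f$ on $I$. The Hahn–Banach theorem gives a linear extension $\tilde f$ of $f$ below this function. In particular, $\tilde f\ge0$ on $K'\cap I'$. By Lemma 2, there is a function $g_f:\mathbb R\to\mathbb R$ with
$$\tilde f(Q(\xi v))=g_f(f(v)),\qquad v\in I. \tag{4}$$

Choose $u\in F$ with $f(u)=1$. Since
$$t\xi u\lesssim t'\xi u+|t-t'|\,\|\xi\|_\infty u,$$
the function $g_f$ is Lipschitz on $\mathbb R$. We have $g_f(0)=0$, while risk aversion gives $g_f(1)>0$ and $g_f(-1)>0$. So $g_f$ is not affine. Being Lipschitz, it is not a polynomial.

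Let $f_1,\dots,f_k$ be pairwise nonproportional extreme weights. We claim that the functions $g_{f_j}\circ f_j$ are linearly independent. Suppose a linear combination vanishes and, after relabeling, its first coefficient is nonzero. For each $j\ge2$, choose $h_j\in I$ with $f_j(h_j)=0$ and $f_1(h_j)=1$. Taking successive differences with steps $th_2,\dots,th_k$ removes every term except the first. Hence the $(k-1)$st difference of $g_{f_1}$ vanishes for every step $t$. By Fréchet's theorem, a continuous function with this property is a polynomial (see [16]). This is a contradiction.

Each function in (4) is a linear combination of the $\dim V'$ coordinates of $v\mapsto Q(\xi v)$. Thus $k\le\dim V'$.

It remains to construct the rulebook. Say that $v$ *passes* a finite list of linear functionals if its values on the list are lexicographically nonnegative. We show by induction on $\dim I$ that every face $F$ is the set of vectors passing all lists in some finite family.

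Membership in $I$ is expressed by the one-element lists $(h)$ and $(-h)$, where $h$ ranges over a basis of the annihilator of $I$. This settles $F=\{0\}$. Otherwise, Lemma 1 shows that a vector $v\in I$ lies in $F$ exactly when every extreme weight satisfies
$$f(v)>0\quad\text{or}\quad v\in F\cap\ker f.$$
Extend $f$ linearly to $V$. The displayed condition is expressed by prepending $f$ to every list in the family for $F\cap\ker f$. That family is nonempty because $F\cap\ker f\ne V$. There are finitely many extreme weights up to scaling, which completes the induction.

Apply this to $F=K$. Turn each list into a chain of rules, and make different chains incomparable. This rulebook induces $K$. ∎

For example, the positive semidefinite order on symmetric matrices of size at least two has infinitely many extreme weights. It therefore admits no consistent risk-averse risk map of any finite dimension.

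### C. Certainty Equivalents

Theorem 1 allows many more rules than outcome coordinates. Certainty equivalents, which include the map $R$ used in [4], are much more rigid. In the next four lemmas, $Q$ is a consistent risk-averse certainty equivalent and $\xi$ is a fixed fair bet.

Let $\mathcal L$ be the family of subspaces $W\subseteq V$ such that
$$X-Y\in W^\Omega\ \Longrightarrow\ Q(X)-Q(Y)\in W.$$
It contains $V$ and $\{0\}$. Taking $Y=0$ shows that $Q$ maps $W^\Omega$ into $W$ for each $W\in\mathcal L$.

**Lemma 3.**

1. *$\mathcal L$ is closed under sums and intersections.*
2. *Every $W\in\mathcal L$ is spanned by $W\cap K$.*
3. *$\mathcal L$ contains the kernel of every extreme weight of every face.*

*Proof.* Closure under intersections is immediate. If $X-Y=Z_1+Z_2$ with $Z_j\in W_j^\Omega$, then
$$Q(X)-Q(Y+Z_2)\in W_1,\qquad Q(Y+Z_2)-Q(Y)\in W_2.$$
This proves closure under sums.

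For $v\in W$, both vectors $Q(\xi v)\pm\delta v$ in (3) belong to $W\cap K$. Their difference is $2\delta v$, which proves part 2.

For part 3, let $X-Y$ take values in $\ker f$ and put $w=Q(X)-Q(Y)$. With $u$ from Lemma 2, the vectors $u\pm w$ lie in $K$ and have sum $2u\in F$. Both therefore lie in $F$. It follows that $w$ is in the span of $F$ and $|f(w)|\le f(u)\le\varepsilon$. Since $\varepsilon$ is arbitrary, $w\in\ker f$. ∎

A *descent* is a sequence
$$V=I_1\supset I_2\supset\dots\supset I_{m+1}=\{0\}$$
in which $I_{k+1}=\ker f_k$ for an extreme weight $f_k$ of $K\cap I_k$. By Lemmas 1 and 3 and induction, each $I_k$ belongs to $\mathcal L$, and $K\cap I_k$ is a face that spans $I_k$. Hence descents exist, and any extreme weight may be chosen at each step.

We next show that risk aversion remains visible between any two nested members of $\mathcal L$.

**Lemma 4.** *If $W\subsetneq W'$ belong to $\mathcal L$, then some $X\in(W')^\Omega$ satisfies $Q(X)+Q(-X)\notin W$.*

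*Proof.* Fix a descent, and let $k$ be the largest index with $W'\cap I_k\not\subseteq W$. Then $k\le m$. Choose $v\in(W'\cap I_k)\setminus W$. Maximality of $k$ gives $v\notin I_{k+1}$, so $f_k(v)\ne0$. Put
$$s=Q(\xi v)+Q(-\xi v)\in W'\cap I_k.$$
By (3), $f_k(s)\ge2\delta|f_k(v)|>0$ for some $\delta>0$. Therefore
$$v-\frac{f_k(v)}{f_k(s)}\,s\in W'\cap I_{k+1}\subseteq W.$$
Since $v\notin W$, we conclude that $s\notin W$. ∎

**Lemma 5.** *The lattice $\mathcal L$ is distributive.*

*Proof.* Every lattice of subspaces is modular. By Birkhoff's criterion [18], a modular lattice that is not distributive contains a diamond. Here this means $W_1,W_2,W_3\in\mathcal L$ whose pairwise sums coincide and whose pairwise intersections all equal a subspace $W$ strictly contained in each of them. Suppose such subspaces exist, and write $\equiv$ for equality modulo $W$.

Let $A\in W_i^\Omega$ and $B\in W_j^\Omega$, where $i\ne j$. Both $Q(A+B)-Q(A)$ and $Q(B)$ lie in $W_j$. So $Q(A+B)-Q(A)-Q(B)$ lies in $W_j$, and by symmetry it lies in $W_i$. Thus
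$$Q(A+B)\equiv Q(A)+Q(B).$$

Take any $B\in W_2^\Omega$. Since $W_2\subseteq W_1+W_3$, we can write $B=C-A$ with $A\in W_1^\Omega$ and $C\in W_3^\Omega$. Then
$$Q(C)\equiv Q(A)+Q(B),\qquad Q(A)\equiv Q(C)+Q(-B).$$
Adding gives $Q(B)+Q(-B)\in W$. This holds for every $B\in W_2^\Omega$, contradicting Lemma 4. ∎

**Lemma 6.** *There is a basis $b_1,\dots,b_m\in K$ of $V$ such that every member of $\mathcal L$ is spanned by a subset of this basis.*

*Proof.* Fix a descent. For each $k\le m$, choose $J_k\in\mathcal L$ of least dimension subject to $J_k\subseteq I_k$ and $J_k\not\subseteq I_{k+1}$. By Lemma 3, there is $b_k\in(J_k\cap K)\setminus I_{k+1}$. These vectors form a basis.

Let $W\in\mathcal L$. Exactly $\dim W$ indices $k$ satisfy $W\cap I_k\not\subseteq I_{k+1}$. For each of them, $I_k=(W\cap I_k)+I_{k+1}$. Intersecting with $J_k$ and using distributivity gives
$$J_k=(J_k\cap W)+(J_k\cap I_{k+1}).$$
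Hence $J_k\cap W\not\subseteq I_{k+1}$, and minimality forces $J_k\subseteq W$. Thus $W$ contains $\dim W$ of the basis vectors. ∎

The coordinates in this basis are the rules we are looking for.

**Theorem 2.** *A linear preference on $\mathbb R^m$ admits a consistent risk-averse certainty equivalent if and only if, in some linear coordinates $r_1,\dots,r_m$,*
$$K=\bigcap_{\sigma\in\Sigma}K_\sigma \tag{5}$$
*for a nonempty set $\Sigma$ of rankings.*

*Moreover, write $j\succ i$ if $j$ precedes $i$ in every ranking of $\Sigma$. For any such certainty equivalent $Q$, the coordinates and $\Sigma$ can be chosen so that $Q$ realizes averse risk measures $\rho_1,\dots,\rho_m$ under $\succ$.*

*Proof.* Proposition 1 gives sufficiency. For necessity, use the coordinates of Lemma 6.

In any descent, $I_{k+1}$ is obtained from $I_k$ by removing one basis vector $b_{\sigma(k)}$. On $I_k$, the weight $f_k$ is therefore a nonzero multiple of $r_{\sigma(k)}$. The multiple is positive because $b_{\sigma(k)}\in K$. Let $\Sigma$ be the set of rankings $\sigma$ obtained from all descents.

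Let $0\ne v\in K$ and fix a descent. For the index $k$ with $v\in I_k\setminus I_{k+1}$, we have $f_k(v)>0$. Hence $v\in K_\sigma$.

Now let $v\notin K$. By Lemma 1, we can build a descent with $f_k(v)\le0$ for as long as $v\in I_k$. Since $v\ne0$, one of these inequalities is strict. The resulting ranking has $v\notin K_\sigma$. This proves (5).

Fix a rule $i$. For each descent, take the subspace that remains just after $b_i$ is removed. The sum of these subspaces belongs to $\mathcal L$ and equals
$$N_i=\operatorname{span}\{b_j:j\ne i,\ j\not\succ i\}.$$
Suppose $X_j$ is constant for all $j\succ i$. Then $X=v+X_ib_i+Z$, where $v$ is constant, $v_i=0$, and $Z\in N_i^\Omega$. Consequently $Q_i(X)=\rho_i(X_i)$, where $\rho_i(\zeta)=Q_i(\zeta b_i)$.

Clearly $\rho_i(0)=0$ and $\rho_i(\zeta+t)=\rho_i(\zeta)+t$. Take any descent, and let $k$ satisfy $\sigma(k)=i$. All vectors $Q(\zeta b_i)$ lie in $I_k$, and $r_i\ge0$ on $K\cap I_k$. Since $b_i\in K$, consistency makes $\rho_i$ monotone. Risk aversion makes it averse. ∎

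Under (5), a comparison depends only on which rules improve and which deteriorate. Representation (5) is slightly more general than (1). For instance, the rankings $(1,3,2)$ and $(2,3,1)$ accept a loss on rule 3 only in return for gains on both rules 1 and 2. Structures generated by sets of rankings in this way are the convex geometries of [19]. Section IV-E shows that tail risk removes this extra freedom.

### D. Prescribed Risk Measures

We now start from the data of [4]. Fix $K=K_\succ$ in $\mathbb R^m$ and coherent risk measures $\rho_i\ge\mathbb E$, with sets $Z_i$ as in (2). A certainty equivalent is *subadditive* if $Q(X+Y)\lesssim Q(X)+Q(Y)$ for all $X,Y$.

**Definition 6.** The measure $\rho_i$ *overlooks* an event $B$ if $\rho_i(-\mathbf 1_B)=0$. Equivalently, some $z\in Z_i$ vanishes on $B$.

Thus a sure violation keeps its risk when it is reduced on $B$. CVaR with tail probability $\beta$ overlooks exactly the events with $\Pr(B)\le1-\beta$. The decisive condition is the following.

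**Condition (C).** For every rule $c$, if each parent $a$ of $c$ overlooks an event $B_a$, then $c$ overlooks $\bigcup_aB_a$.

Under (C), we evaluate $X$ by processing the rules from higher to lower priority:
$$
\begin{aligned}
U_i&=\bigcap_{j\succ i}T_j\qquad(U_i=\Omega\text{ if }i\text{ is maximal}),\\
Q_i^\star(X)&=\max\{\langle z,X_i\rangle:z\in Z_i,\ \operatorname{supp}z\subseteq U_i\},\\
T_i&=\text{the union of the supports of all maximizers}.
\end{aligned}\tag{6}
$$
Each rule is thereby assessed only on scenarios that matter to all higher-priority rules.

Call $z=(z_1,\dots,z_m)\in\prod_iZ_i$ *nested* if $\operatorname{supp}z_i\subseteq\operatorname{supp}z_j$ whenever $j\succ i$. Write $L_z(X)=(\langle z_i,X_i\rangle)_i$.

**Lemma 7.** *Under (C), recursion (6) is well defined, and $Q^\star(X)$ is the greatest element of $\{L_z(X):z\text{ nested}\}$ in the rulebook order. Each of these maps $L_z$ is consistent.*

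*Proof.* Suppose the rules above $i$ have been processed. Since $T_j\subseteq U_j$ for each of them, $U_i$ is the intersection of $T_a$ over the parents $a$ of $i$. Each parent overlooks $\Omega\setminus T_a$. By (C), rule $i$ overlooks $\Omega\setminus U_i$. The feasible set in (6) is therefore nonempty, and it is compact.

Averaging finitely many maximizers gives a maximizer $z_i^\star$ with support exactly $T_i$. The tuple $z^\star$ is nested and $L_{z^\star}(X)=Q^\star(X)$.

Let $z$ be any nested tuple, and let $i$ be maximal among the coordinates where $L_z(X)$ and $Q^\star(X)$ differ. We claim that $\operatorname{supp}z_j\subseteq T_j$ for all $j\succ i$. If this holds for the rules above $j$, nesting makes $z_j$ feasible in (6). It attains $Q_j^\star(X)$ by the choice of $i$, so the claim holds for $j$. By induction it holds for all $j\succ i$. Hence $z_i$ is feasible as well, and $\langle z_i,X_i\rangle<Q_i^\star(X)$. This proves $L_z(X)\lesssim Q^\star(X)$.

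Finally, let $v\in K$ and $\omega\in\Omega$. If $z_i(\omega)v_i<0$, then some $j\succ i$ has $v_j>0$, and nesting gives $z_j(\omega)v_j>0$. Thus $(z_i(\omega)v_i)_i\in K$. Taking $v=Y(\omega)-X(\omega)$ and summing over $\omega$ proves consistency. ∎

**Theorem 3.** *Let $\rho_1,\dots,\rho_m\ge\mathbb E$ be coherent. A consistent subadditive certainty equivalent realizes them under $\succ$ if and only if (C) holds. In that case:*

1. *$Q^\star$ is such a certainty equivalent.*
2. *If all $\rho_i$ are averse, then $Q^\star$ is risk-averse.*
3. *If all $Z_i$ are polytopes, then $Q^\star$ is the greatest consistent certainty equivalent $Q$ satisfying $Q(X)\lesssim R(X)$ for all $X$.*

*Proof.* We first prove necessity. Suppose each parent $a$ of $c$ overlooks $B_a$, and put $B=\bigcup_aB_a$. For $M>0$, let
$$X=-\sum_a\mathbf 1_{B_a}b_a,\qquad Y=-M\mathbf 1_Bb_c.$$
Then $X\lesssim X/2+Y$, because in every scenario of $B$ some parent of $c$ increases. Hence
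$$Q(X)\lesssim Q(X/2)+Q(Y).$$

Let $j\succ c$. No parent of $c$ lies strictly above $j$, so Definition 5 applies to coordinate $j$ of all three terms. Each of these coordinates is zero. Comparing coordinate $c$ now gives
$$Q_c(X)\le Q_c(X/2)+M\rho_c(-\mathbf 1_B). \tag{7}$$
Since $M$ is arbitrary and $\rho_c(-\mathbf 1_B)\le0$, rule $c$ overlooks $B$.

Now assume (C). If $X\lesssim Y$ and a nested $z$ attains $Q^\star(X)$, Lemma 7 gives
$$Q^\star(X)=L_z(X)\lesssim L_z(Y)\lesssim Q^\star(Y).$$
If $z$ instead attains $Q^\star(X+Y)$, then
$$Q^\star(X+Y)=L_z(X)+L_z(Y)\lesssim Q^\star(X)+Q^\star(Y).$$
Translation invariance follows from $L_z(X+v)=L_z(X)+v$, and clearly $Q^\star(0)=0$.

Suppose $X_j$ is constant for all $j\succ i$. Proceeding downward through these rules, $\Pr\in Z_j$ is a maximizer in (6), so $T_j=\Omega$. Thus $U_i=\Omega$ and $Q_i^\star(X)=\rho_i(X_i)$. This proves part 1.

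For part 2, $Q^\star(\xi v)$ vanishes outside the support of $v$. At each maximal element $i$ of that support, it equals $\rho_i(v_i\xi)>0$. Hence $Q^\star(\xi v)-\delta v\in K$ for small $\delta$.

For part 3, (6) gives $Q_i^\star(X)\le R_i(X)$ for all $i$. Given $X$, define
$$Y_i=X_i+\varepsilon\mathbf 1_{U_i\setminus T_i}-M\mathbf 1_{\Omega\setminus U_i}.$$
If $Y_i(\omega)<X_i(\omega)$, choose a maximal $j\succ i$ with $\omega\notin T_j$. Then $\omega\in U_j\setminus T_j$, so $Y_j(\omega)>X_j(\omega)$. Thus $X\lesssim Y$.

Consider the finitely many vertices of $Z_i$. Those that are feasible but not optimal in (6) have value below $Q_i^\star(X)$ on $Y_i$ when $\varepsilon$ is small. So do the infeasible vertices when $M$ is large. Maximizers are supported in $T_i$ and keep their value. Hence $R(Y)=Q^\star(X)$ for suitable $\varepsilon,M>0$. Any consistent $Q$ below $R$ then satisfies
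$$Q(X)\lesssim Q(Y)\lesssim R(Y)=Q^\star(X).\qquad∎$$

Part 3 identifies $Q^\star$ as the rulebook analogue of the monotone hull of a scalar risk functional [20].

**Corollary 1.** *Let $\rho_1,\dots,\rho_m\ge\mathbb E$ be coherent.*

1. *The rule-wise map $R$ is consistent if and only if no rule that outranks another overlooks a nonempty event.*
2. *Suppose there are $N$ equally likely scenarios and $\rho_i$ is CVaR with tail probability $\beta_i$, where $\beta_iN$ is a positive integer. A consistent subadditive realization exists if and only if*
$$\sum_{a\text{ parent of }c}(1-\beta_a)\le1-\beta_c\qquad\text{for every rule }c. \tag{8}$$
*For a common tail probability $\beta<1$, this holds exactly when the priorities form a forest.*

*Proof.* Under the condition in part 1, (C) holds and every $U_i$ equals $\Omega$. Thus $R=Q^\star$. Conversely, suppose $a\succ c$ and $a$ overlooks $B\neq\emptyset$. Then $X=\mathbf 1_B(b_c-b_a)\lesssim0$, whereas $R(X)=\rho_c(\mathbf 1_B)b_c$ with $\rho_c(\mathbf 1_B)\ge\Pr(B)>0$.

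For part 2, the largest probability of a union in (C) is $\min\{1,\sum_a(1-\beta_a)\}$. Since $1-\beta_c<1$, condition (C) is equivalent to (8). ∎

### E. Tail Risk

We return to an arbitrary linear preference. A certainty equivalent $Q$ *overlooks* $B$ if $Q(-\mathbf 1_Bv)=0$ for every $v\in K$. This extends Definition 6 without referring to any rules.

**Theorem 4.** *A linear preference on $\mathbb R^m$ admits a consistent risk-averse certainty equivalent that*

1. *overlooks a nonempty event if and only if the preference is induced by a rulebook with $m$ linear rules;*
2. *overlooks an event and its complement if and only if it is induced by such a rulebook whose priorities form a forest;*
3. *is continuous and overlooks a nonempty event if and only if it is induced by such a rulebook with no strict priorities.*

*Proof.* For necessity, take the coordinates, the order $\succ$, and the measures $\rho_i\ge\mathbb E$ from Theorem 2. Let $Q$ overlook $B\neq\emptyset$.

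Every ranking in $\Sigma$ extends $\succ$, so $K_\succ\subseteq K$. Let $0\neq v\in K$, and let $c$ be maximal in its support. Then
$$0=Q_c(-\mathbf 1_Bv)=\rho_c(-v_c\mathbf 1_B)\ge-v_c\Pr(B).$$
Thus $v_c>0$. It follows that $K=K_\succ$, as required in part 1.

Suppose $Q$ also overlooks $\Omega\setminus B$, and a rule $c$ has distinct parents $a,a'$. Put
$$X=-\mathbf 1_Bb_a-\mathbf 1_{\Omega\setminus B}b_{a'}.$$
Then $X\lesssim X/2-Mb_c$ for every $M>0$. We have $\rho_a(-t\mathbf 1_B)=\rho_{a'}(-t\mathbf 1_{\Omega\setminus B})=0$ for all $t\ge0$. As in the proof of (7), this gives $Q_j(X)=Q_j(X/2)=0$ for all $j\succ c$. Consistency and translation invariance yield $Q_c(X)\le Q_c(X/2)-M$ for all $M$, which is impossible. This proves necessity in part 2.

Suppose instead that $Q$ is continuous and $a\succ c$. For $t>0$, we have $tb_a-b_c\in K$, so $Q(-\mathbf 1_B(tb_a-b_c))=0$. Letting $t\to0$ gives $\rho_c(\mathbf 1_B)=0$, contradicting $\rho_c\ge\mathbb E$. This proves necessity in part 3.

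For sufficiency, the $m$ rules are linearly independent because $K\cap(-K)=\{0\}$. Use them as coordinates, and apply Theorem 3 with one common risk measure.

For parts 1 and 3, fix a scenario $\omega_0$. Let $Z$ consist of the probability vectors with $z(\omega)\ge\Pr(\omega)/2$ for all $\omega\ne\omega_0$. This measure is at least $\frac12\mathbb E+\frac12\max$, so it is averse. It overlooks exactly $\emptyset$ and $\{\omega_0\}$, so (C) holds. For part 2, use the maximum. It is averse and overlooks exactly the proper subsets of $\Omega$, so (C) holds in a forest.

If the common measure overlooks $B$, assign to every rule the same $z\in Z$ vanishing on $B$. This tuple is nested. For $v\in K$, Lemma 7 and consistency give
$$0\lesssim Q^\star(-\mathbf 1_Bv)\lesssim Q^\star(0)=0,$$
so $Q^\star$ overlooks $B$. Finally, without strict priorities $Q^\star=R$, which is continuous. ∎

## V. Applications to Control

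### A. Dynamic Programming

Consider a system with finite state and action sets $S$ and $A$, horizon $H$, and stage violations $c_t(s,a)\in\mathbb R^m$. Its dynamics are $s_{t+1}=F_t(s_t,a_t,\omega_t)$, where the $\omega_t\in\Omega$ are independent. Policies are deterministic and may depend on the whole history.

Following the nested approach of [21], the value of a policy $\pi$ after a history $h$ ending in state $s$ is defined by $J_H=0$ and
$$J_t(h)=c_t(s,\pi(h))+Q\bigl(\omega\mapsto J_{t+1}(h\omega)\bigr),$$
where $h\omega$ is the resulting next history.

**Proposition 2.** *Suppose the priorities are totally ordered.*

1. *If $Q$ is a consistent certainty equivalent, backward induction finds an optimal Markov policy. For $Q=Q^\star$ with CVaR as in Corollary 1 and $\beta_1\ge\dots\ge\beta_m$, this takes $O(H|S||A|\,mN\log N)$ arithmetic operations.*
2. *If $Q=R$, computing the optimal value is PSPACE-hard when $m$ is part of the input. This holds with two equally likely scenarios and CVaR with all $\beta_i=1/2$.*

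*Proof.* Set $G_H=0$ and take lexicographic minima in
$$G_t(s)=\min_{a\in A}\Bigl\{c_t(s,a)+Q\bigl(G_{t+1}(F_t(s,a,\cdot))\bigr)\Bigr\}.$$
Consistency and backward induction give $G_t(s)\lesssim J_t(h)$ for every policy and every history ending in $s$. Choosing minimizing actions attains equality. The ordering of the $\beta_i$ gives (8), and evaluating (6) requires one sort per rule.

For part 2, we adapt the standard reduction for generalized reachability games [22]. With these parameters, coordinate $i$ of $J_0$ is the largest total violation of rule $i$ over all disturbance sequences. Take a quantified Boolean formula in conjunctive normal form with three literals per clause. Deciding its truth is PSPACE-hard [23]. Create one rule per clause, followed by one last rule.

The first disturbance selects one of two branches. The first branch incurs violation 2 on every clause rule and stops. In the second, the controller may quit, incurring violation 1 on the last rule, or play. During play, the variables are assigned in quantifier order, existential ones by the controller and universal ones by disturbances. Each falsified literal incurs violation 1 on the rule of its clause.

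Every policy has value at least 2 on every clause rule. Quitting gives $(2,\dots,2,1)$. Playing gives $(2,\dots,2,0)$ if the policy always satisfies all clauses, and otherwise gives value 3 on some clause rule. The last coordinate of the optimal value is therefore zero exactly when the formula is true. ∎

The two parts concern different objectives built from the same priorities and scalar risk measures.

### B. Highway Merging

The simulation in [4] uses 200 equally likely scenarios. Its collision, rear-braking, and headway rules have tail probabilities $0.05$, $0.1$, and $0.1$, in decreasing priority. The statements below concern this specification on all random outcomes. We do not claim that a reversal occurs among the policies in that simulation.

Before aggregation, the front and rear collision rules are both parents of rear braking. If each carried its own CVaR with $\beta=0.05$, they would overlook complementary halves of the scenario set. The argument for part 2 of Theorem 4 then excludes every consistent realization, whether subadditive or not. Aggregating the two rules before taking CVaR, as [4] does, avoids this obstruction.

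After aggregation, (8) still fails because $1-0.05>1-0.1$. No consistent subadditive certainty equivalent realizes these levels. Our results give two repairs.

The first is to choose tail probabilities that do not increase down the hierarchy and to use $Q^\star$. Each rule averages its $\beta_iN$ worst scenarios among those it receives, and passes those scenarios on together with all ties. By Theorem 4, this map is discontinuous.

The second is to replace each CVaR by $(1-\lambda)\mathrm{CVaR}+\lambda\mathbb E$ for any $\lambda\in(0,1)$. These measures are strictly monotone, so the rule-wise map becomes consistent by Proposition 1. They remain 1-Lipschitz in the supremum norm, so the Lipschitz bounds and the algorithm of [4] still apply.

## VI. Conclusions and Future Work

Among linear preferences, rulebooks are exactly those that support a consistent, risk-averse, translation-invariant evaluation by finitely many numbers. For certainty equivalents, risk aversion produces a basis of rules, a set of rankings, and a scalar risk measure for each rule. Overlooking an event forces the rankings to describe a partial order. Condition (C) determines when prescribed coherent risk measures, each at least the mean, have a consistent subadditive realization, and recursion (6) constructs one.

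Three questions remain. The first is whether a similar derivation exists for preferences that are not translation invariant, which would be needed to account for thresholds. The second is to extend (6) beyond finite scenario sets. The third is to find the replacement for (C) when subadditivity is dropped, which would cover Value at Risk.
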